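# The Critical Regularization of Network Maximal Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Maximal Correlation (NMC), introduced by Feizi, Makhdoumi, Duffy, Kellis and Médard, transforms the variables at the nodes of a graph to maximize the total correlation along its edges. Its continuity and sample bounds deteriorate with the smallest marginal probability $\delta$. The same authors proposed a regularized objective with parameter $\lambda$. We determine exactly how much regularization removes the dependence on $\delta$. Every connected graph $G$ has a critical value $h_G$ of $h=\lambda/(1-\lambda)$. It is at most the largest Laplacian eigenvalue, with equality for bipartite and vertex-transitive graphs.

Fix $G$ and $h$, and consider bounded variables with at most $D$ values and with variances bounded below. For $h<h_G$, the optimal value has no uniformly consistent estimator, even on alphabets of a fixed size. For $h=h_G$, its modulus of continuity in total variation has exact order $\sqrt\tau$. For $h>h_G$, it is Lipschitz. Up to a logarithmic factor, the minimax errors from $m\ge D$ samples in the last two cases are $\sqrt{D/m}$ and $m^{-1/2}+D/m$. On graphs of degree at most $\Delta\ge3$, the value can be approximated in polynomial time for $h\ge2\Delta$, and is NP-hard to approximate for $0<h<2\Delta$.

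## 1 Introduction

A measure of nonlinear association is useful only if data can determine it. Maximal correlation [2, 3] has a well-known weakness in this respect: one event that both variables reveal makes it equal to one, however rare the event is.

Feizi et al. [1] extended maximal correlation to networks. They proved that NMC is continuous in the distribution, with a constant proportional to $\delta^{-2}$ [1, Theorem 4]. For a fixed graph, they gave a sample size of order $D^3/(\delta^2\epsilon^2)$ for accuracy $\epsilon$ [1, Theorem 5]. To limit over-fitting, they also proposed rewarding each transformation for staying close to its variable [1, Definition 5]. Their analysis does not say how large this reward must be.

Other earlier work mostly concerns two variables. Huang and Xu [4] derive error exponents for the maximal correlation functions of a fixed distribution. Domanovitz and Erez [5] limit the influence of small regions through slope constraints. Fukumizu, Bach and Gretton [6] prove consistency for kernel canonical correlation with a penalty that tends to zero. We know of no earlier threshold or minimax result for regularized NMC.

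In this paper, we show that this regularization has a sharp threshold on every connected graph. The table gives the worst-case behavior of the optimal value for a fixed graph, for bounded discrete variables with variances bounded below.

| Regularization | Change at total variation distance $\tau$ | Minimax error, up to a logarithm |
|---|---|---|
| $0\le h<h_G$ | $\min\{1,\tau/\delta\}$ | $\min\{1,(m\delta)^{-1/2}\}$ |
| $h=h_G$ | $\sqrt\tau$ | $\sqrt{D/m}$ |
| $h>h_G$ | $\tau$ | $m^{-1/2}+D/m$ |

The first row includes ordinary NMC. It shows how far the dependence on $\delta$ in the two theorems of [1] can be improved, and that subcritical regularization permits no further improvement. The other rows assume nothing about $\delta$. We also show that, among graphs of bounded degree, the largest critical value separates polynomial time from NP-hardness.

Several of our tools are known. Positive semidefinite multiplier matrices are a standard certificate of global optimality for sums of correlations [7], and are used in [1, Section 10.13]. We find the exact amount of regularization that forces the multipliers to dominate the adjacency matrix for every distribution. On regular bipartite graphs, the instability below the threshold is the classical spin-flop phase of an antiferromagnet [8]. Our truncation argument follows the method of Stampacchia [9]. The lower bounds in $D$ use moment matching as in Wu and Yang [10]. Rates like those of the third row also occur for treatment effects with discrete covariates [11].

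## 2 Regularized Network Maximal Correlation

### 2.1 Notation

Let $G$ be a connected simple graph on $n\ge2$ nodes, with edge set $E$, adjacency matrix $A$, Laplacian $L$ and maximum degree $\Delta$. Each edge is counted once. Let $X=(X_1,\dots,X_n)$ have a finitely supported law $P$ with nonconstant real coordinates. We write $\bar X_i$ for $X_i$ standardized to mean zero and variance one. The space $H_i\subset L^2(P)$ consists of the centered functions of $X_i$.

A *unit tuple* is a list $v=(v_1,\dots,v_n)$ of unit vectors in a real Hilbert space. Matrices act on tuples by $(Mv)_i=\sum_jM_{ij}v_j$.

Fix $B\ge\sqrt n$. Let $\mathcal P$ be the class of finitely supported laws on $[-B,B]^n$ whose coordinates have variance at least $1/2$. In the subclass $\mathcal P_D$, every marginal has at most $D$ atoms. In the subclass $\mathcal P^\delta$, every atom of every marginal has mass at least $\delta$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $G$, $h$ and $B$ unless stated otherwise.

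### 2.2 Definition and General Properties

**Definition 1 (Regularized NMC [1])** For $h\ge0$, let $V_h(P)$ be the maximum of

$$F(\phi)=\sum_{\{i,j\}\in E}\langle\phi_i,\phi_j\rangle+h\sum_i\langle\phi_i,\bar X_i\rangle \tag{2.1}$$

over unit tuples with $\phi_i\in H_i$.

With $h=\lambda/(1-\lambda)$, this is objective (4.15) of [1] divided by $1-\lambda$. In particular, $V_0$ is NMC.

**Definition 2 (Critical Regularization)** Let

$$h_G=\sup_{M,v}\ \min_i\|(Mv)_i\|, \tag{2.2}$$

where $v$ is a unit tuple and $M=\operatorname{diag}(\mu)-A$, with $\mu\in\mathbb R^n$, has smallest eigenvalue zero.

**Theorem 1** *We have $\Delta<h_G\le\|L\|\le2\Delta$. If $G$ is bipartite or vertex-transitive, then $h_G=\|L\|$.*

**Proof** See Section 6.2. ■

**Example 1** The critical value of $\lambda$ is $2/3$ for a single edge, $n/(n+1)$ for the complete graph, and $2\Delta/(2\Delta+1)$ for a regular bipartite graph.

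Call a feasible $\phi$ a *fixed point* if there are $\mu_i\ge0$ with

$$\mu_i\phi_i=h\bar X_i+\mathbb E\Big[\sum_{j\sim i}\phi_j\,\Big|\,X_i\Big],\qquad 1\le i\le n. \tag{2.3}$$

Every maximizer is a fixed point, because $F$ is affine in each $\phi_i$.

**Theorem 2** *Let $h\ge h_G$. Every fixed point $\phi$ is a global maximizer, and $\mathbb E|\phi_i|^3\le C$ if $P\in\mathcal P$. For $h>h_G$, the fixed point is unique, and $\|\phi_i\|_\infty\le C$ if $P\in\mathcal P$.*

**Proof** See Section 6.3. ■

## 3 Statistical Properties of Regularized NMC

### 3.1 Continuity

For a class $\mathcal C$ of laws, define

$$\omega(\tau;\mathcal C)=\sup\{|V_h(P)-V_h(P')|:P,P'\in\mathcal C,\ d_{\rm TV}(P,P')\le\tau\}.$$

**Theorem 3** *Let $0<\tau\le1$, and let $\delta>0$ be sufficiently small.*

*(a) If $0\le h<h_G$, then $\omega(\tau;\mathcal P^\delta)\asymp\min\{1,\tau/\delta\}$ and $\omega(\tau;\mathcal P_{n+1})\ge c$.*

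*(b) If $h=h_G$, then $\omega(\tau;\mathcal P)\asymp\sqrt\tau$.*

*(c) If $h>h_G$, then $\omega(\tau;\mathcal P)\asymp\tau$.*

*The lower bounds in (b) and (c) already hold on $\mathcal P_{n+4}$.*

**Proof** See Section 6.4. ■

### 3.2 Sample Regularized NMC

Let $\mathcal R_m(\mathcal C)=\inf_{\hat V}\sup_{P\in\mathcal C}\mathbb E|\hat V-V_h(P)|$, where $\hat V$ ranges over all estimators based on $m$ independent samples.

**Theorem 4** *Let $m$ be sufficiently large, $\delta$ sufficiently small, and $n+4\le D\le m$.*

*(a) If $0\le h<h_G$, then $\mathcal R_m(\mathcal P_{n+1})\ge c$ and*

$$c\min\Big\{1,\frac1{\sqrt{m\delta}}\Big\}\le\mathcal R_m(\mathcal P^\delta)\le C\min\Big\{1,\sqrt{\frac{\log(1/\delta)}{m\delta}}\Big\}.$$

*(b) If $h=h_G$, then*

$$c\sqrt{\frac D{m\log m}}\le\mathcal R_m(\mathcal P_D)\le C\sqrt{\frac{D\log m}m}.$$

*(c) If $h>h_G$, then*

$$c\Big(\frac1{\sqrt m}+\frac D{m\log m}\Big)\le\mathcal R_m(\mathcal P_D)\le C\Big(\frac1{\sqrt m}+\frac Dm\Big).$$

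*All upper bounds hold for $V_h(\hat P)$, where $\hat P$ is the empirical law. This estimate is set to zero if an empirical marginal is constant.*

**Proof** See Section 6.5. ■

## 4 Computation of Regularized NMC

The alternating conditional expectation (ACE) algorithm of [1, (5.10)] visits the nodes cyclically. At node $i$, it replaces $\phi_i$ by the normalized right side of (2.3).

**Proposition 1** *If $h\ge h_G$, the objective values of ACE converge to $V_h(P)$ from every feasible start. If $h>h_G$, the iterates converge to the maximizer.*

**Proof** See Section 6.6. ■

In the next theorem, the input is a graph together with rational alphabets and the rational edge marginals of some joint law.

**Theorem 5** *Fix $\Delta\ge3$ and a rational $h>0$, and consider graphs of degree at most $\Delta$.*

*(a) If $h\ge2\Delta$, then $V_h$ can be computed to within $\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

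*(b) If $h<2\Delta$, there is $\epsilon=\epsilon(h,\Delta)>0$ such that computing $V_h$ to within $\epsilon n$ is NP-hard, even for three-letter alphabets.*

**Proof** See Section 6.7. ■

## 5 Conclusion

On a fixed connected graph, the optimal value of regularized NMC admits guarantees free of $\delta$ exactly when $\lambda\ge h_G/(1+h_G)$. The required $\lambda$ is always at least $2/3$, and tends to one as the maximum degree grows. We have not closed the logarithmic gaps in Theorem 4 or optimized the dependence of its constants on the graph.

## 6 Proofs

### 6.1 Preliminaries

For $M=\operatorname{diag}(\mu)-A$, let $\gamma=\gamma(M)$ be its smallest eigenvalue. By the Perron–Frobenius theorem, $\gamma$ is simple and has a positive unit eigenvector $t$. By compactness, $t_i\ge c$ when $\mu$ ranges over a bounded set. For $a,b\in\mathbb R^n$, writing $ta$ for the entrywise product,

$$(ta)^TM(tb)=\sum_{\{i,j\}\in E}t_it_j(a_i-a_j)(b_i-b_j)+\gamma\sum_it_i^2a_ib_i. \tag{6.1}$$

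For tuples, put $[u,v]=\sum_{i,j}M_{ij}\langle u_i,v_j\rangle$ and $[u]=[u,u]$. The Lagrangian

$$\mathcal L(\psi)=\tfrac12\sum_i\mu_i-\tfrac12[\psi]+h\sum_i\langle\psi_i,\bar X_i\rangle$$

equals $F$ on unit tuples. With $g=h\bar X-M\phi$, it satisfies

$$\mathcal L(\psi)=\mathcal L(\phi)+\sum_i\langle\psi_i-\phi_i,g_i\rangle-\tfrac12[\psi-\phi]. \tag{6.2}$$

At a fixed point, $|\mu_i-h|\le\Delta$ and $\mathbb E[g_i|X_i]=0$. The middle term then vanishes whenever each $\psi_i$ is a function of $X_i$.

For a unit tuple $x$, let $F_x$ denote (2.1) with $x$ in place of $\bar X$. We maximize it over all unit tuples in a Hilbert space containing $x$.

**Lemma 1** *Suppose $h>0$, $\gamma(M)=0$, and $Mv=hx$ for unit tuples $v,x$. Then $v$ maximizes $F_x$ in every Hilbert space containing $v$. Every maximizer has the form $(v_i+t_iz)_i$, with $z$ orthogonal to all $x_i$.*

**Proof** By (6.2), $F_x(v')=F_x(v)-\frac12[v'-v]$. The last term vanishes only if $v_i'=v_i+t_iz$ for some $z$. The unit norms then give $2\langle v_i,z\rangle=-t_i\|z\|^2$. Applying $M$ gives $\langle x_i,z\rangle=0$. ■

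### 6.2 Proof of Theorem 1

Let $v$ be a unit tuple with Gram matrix $R$. Put $a_i=\langle v_i,(Av)_i\rangle$ and $b_i=\|(Av)_i\|^2$, so that $a_i^2\le b_i\le\Delta^2$. For $h\ge\Delta$, define

$$\mu_i(R,h)=a_i+\sqrt{a_i^2+h^2-b_i},\qquad M(R,h)=\operatorname{diag}(\mu(R,h))-A.$$

For $h>\Delta$, the number $\mu_i(R,h)$ is the only nonnegative solution of $\|\mu v_i-(Av)_i\|=h$. Its derivative in $h$ is at least one.

Let $\Gamma(h)$ be the minimum of $\gamma(M(R,h))$ over correlation matrices $R$. Then $\Gamma$ is continuous, and $\Gamma(h')-\Gamma(h)\ge h'-h$ for $h'\ge h$.

Take scalar $v_i$, equal to $-1$ at one node of degree $\Delta$ and to $1$ elsewhere. The matrix $M(R,\Delta)$ has a zero diagonal entry in a nonzero row, so $\Gamma(\Delta)<0$. Hence $\Gamma$ has a unique zero $h_0>\Delta$.

Suppose $\mu_i\ge0$ and $\|(Mv)_i\|\ge h\ge h_0$ for all $i$. Then $\mu_i\ge\mu_i(R,h)$, and so $\gamma(M)\ge h-h_0$. This gives $h_G\le h_0$. A minimizer for $\Gamma(h_0)$ gives the reverse inequality. We have proved two facts for later use.

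**Lemma 2** *(a) If $v$ is a unit tuple, $\mu\ge0$ and $\min_i\|(Mv)_i\|\ge h_G$, then $\gamma(M)\ge\min_i\|(Mv)_i\|-h_G$.*

*(b) There are unit tuples $v,x$ in $\mathbb R^n$ and a matrix $M$ with $\gamma(M)=0$ and $Mv=h_Gx$.*

For the objects in (b), the equation $Mt=0$ gives $t_i(Mv)_i=\sum_{j\sim i}(t_jv_i-t_iv_j)$. Therefore

$$h_G=\sum_it_i^2\langle x_i,(Mv)_i\rangle=\sum_{\{i,j\}\in E}\langle t_ix_i-t_jx_j,\ t_jv_i-t_iv_j\rangle.$$

Since $v_i$ and $v_j$ are unit vectors, $\|t_jv_i-t_iv_j\|=\|t_iv_i-t_jv_j\|$. The Laplacian forms of $tx$ and $tv$ are each at most $\|L\|$. Cauchy–Schwarz gives $h_G\le\|L\|\le2\Delta$.

If $G$ is bipartite, let $v_i=\pm1$ according to the side of $i$, and let $\mu_i=\|L\|-\deg(i)$. Conjugation by these signs turns $M$ into $\|L\|I-L$. Thus $\gamma(M)=0$, and $Mv=\|L\|v$.

If $G$ is vertex-transitive, the projection onto the top eigenspace of $L$ has constant diagonal. Take $M=L$, and let $v_i$ be the normalized rows of this projection. Again $Mv=\|L\|v$. ■

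### 6.3 Proof of Theorem 2

At a fixed point, $\|(M\phi)_i\|\ge\|\mathbb E[(M\phi)_i|X_i]\|=h$. Lemma 2(a) gives $\gamma\ge h-h_G$. Optimality, and uniqueness for $h>h_G$, follow from (6.2).

For the moment bounds we assume only that $|X_i|\le B$ and that the variances are at least $1/4$. By (2.3),

$$\mu_i\|\phi_i\|_\infty\le C+\sum_{j\sim i}\|\phi_j\|_\infty.$$

Multiplying by $t_i$ and summing gives

$$\gamma\max_i\|\phi_i\|_\infty\le C. \tag{6.3}$$

This proves boundedness for $h>h_G$.

To bound the third moment, put $y_i=\phi_i/t_i$. For $K\ge0$, let $u_i$ be $t_i$ times $y_i$ clipped to $[-K,K]$, and let $w=\phi-u$. Define

$$T(K)=\sum_i\mathbb E(|y_i|-K)_+^2,\qquad e(K)=\sum_i\mathbb E(|y_i|-K)_+=-\tfrac12T'(K).$$

The clipped part and the remainder are odd nondecreasing functions of $y_i$. So (6.1) gives $[u,w]\ge0$, and hence

$$[w]\le[w,\phi]=h\sum_i\langle w_i,\bar X_i\rangle\le Ce(K). \tag{6.4}$$

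By (6.1) again, $\|w_i/t_i-w_j/t_j\|^2\le Ce(K)$ on every edge. Since $G$ is connected, every node satisfies

$$z_i:=1-\|u_i\|^2\ge\|w_i\|^2\ge cT(K)-Ce(K).$$

We now restore the lost variance in new directions. Take orthonormal vectors $\xi_i$ orthogonal to $L^2(P)$, and form the unit tuple $v_i=u_i+\sqrt{z_i}\,\xi_i$. We have $\langle(Mu)_i,\bar X_i\rangle\ge h-Ce(K)$ and $\mu_i\ge h-\Delta>0$. Thus, for every $i$,

$$\|(Mv)_i\|^2\ge\|(Mu)_i\|^2+\mu_i^2z_i\ge h^2+cT(K)-Ce(K).$$

By Lemma 2(a), one of these norms is at most $h_G+\gamma\le h+\gamma$. As $\gamma$ is bounded, we obtain $T\le C_1(\gamma-T')$ for a constant $C_1$. Integration gives

$$T(K)\le C_1\gamma+T(0)\exp(-K/C_1).$$

If $\gamma>0$, then $T(K)=0$ for $K\ge C/\gamma$ by (6.3). Whether or not $\gamma$ is zero,

$$\sum_i\mathbb E|y_i|^3=3\int_0^\infty T(K)\,dK\le C.\qquad■$$

We record a consequence. By (6.1) and the inequality $(a-b)^4\le4(a-b)(a^3-b^3)$,

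$$\mathbb E(\phi^TM\phi)^2\le C[ty^3,\phi]=Ch\sum_it_i\,\mathbb E[y_i^3\bar X_i]\le C. \tag{6.5}$$

### 6.4 Proof of Theorem 3

**Upper bounds.** Since $|V_h|\le|E|+hn$, we may assume that the claimed bound is small. Extend a maximizer $\phi$ for $P$ by zero to all other letters. Suppose $|\phi_i|\le K$, where $K\ge1$. Passing to $P'$ changes the first and second moments of $(\phi,X)$ by $O(\tau K^2)$. Standardizing again gives $V_h(P')\ge V_h(P)-C\tau K^2$. Taking $K=\delta^{-1/2}$ proves the upper bound in (a), and Theorem 2 gives the one in (c).

For (b), we prove a statement that also covers sampling. Let $\mathcal Q$ consist of the functions

$$f(x)=\sum_{i,j}c_{ij}a_i(x_i)a_j(x_j)+\sum_ib_i(x_i),\qquad |c_{ij}|,|a_i|,|b_i|\le1.$$

Call $P'$ *$\tau$-close to $P$* if $|\mathbb E'f-\mathbb Ef|\le\sqrt{\tau\,\mathbb Ef^2}+\tau$ for all $f\in\mathcal Q$. Laws at total variation distance $\tau$ are $C\tau$-close to each other.

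**Lemma 3** *Let $h\ge h_G$. Let $P,P'$ be finitely supported on $[-B,B]^n$, with variances at least $1/4$. If $P'$ is $\tau$-close to $P$, then $V_h(P')\ge V_h(P)-C\sqrt\tau$.*

**Proof** Assume $\tau$ is small. Use the notation of Section 6.3 for $P$, with $K=\tau^{-1/4}$. For $f\in CK^2\mathcal Q$, closeness gives

$$|\mathbb E'f-\mathbb Ef|\le K^{-2}(\|f\|+C), \tag{6.6}$$

where the norm is that of $L^2(P)$. In particular, the two standardizations of $X_i$ differ uniformly by $O(K^{-2})$.

The third moment bound gives $e(K)\le CK^{-2}$, $\mathbb Eu_i=O(K^{-2})$ and $\mathbb Eu_i^2=1+O(K^{-1})$. Since $\|u_i^2\|\le CK$, the last two estimates also hold under $P'$ by (6.6). Let $u_i'$ be $u_i$ standardized under $P'$. Then

$$\|u_i'-u_i\|\le C/K,\qquad\|u_i'-u_i\|_\infty\le C.$$

By (6.1), $u^TMu\le\phi^TM\phi$ pointwise. So (6.5) shows that $f=-\frac12u'^TMu'+h\bar X^Tu'$ has $\|f\|\le C$. The tuple $u'$ is feasible for $P'$. Applying (6.6) to $f$, and then (6.2), gives

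$$V_h(P')\ge\mathcal L(u')-CK^{-2}=V_h(P)-\tfrac12[u'-\phi]-CK^{-2}.$$

Finally, $\frac12[u'-\phi]\le[u'-u]+[w]\le CK^{-2}$ by (6.4). ■

**Lower bound in (a).** Let $V_h^+(P)$ be the maximum of $F$ over unit tuples with $\psi_i\in H_i\oplus\mathbb R\xi$, where $\xi$ is one new unit vector orthogonal to $L^2(P)$.

**Lemma 4** *If $0\le h<h_G$, some standardized $P_0\in\mathcal P_n$ has $V_h^+(P_0)>V_h(P_0)$.*

**Proof** For $h=0$, take independent fair signs.

Let $0<h\le\Delta$. Give every node the same fair sign, except that one node of degree $\Delta$ has a fair sign with correlation $r$ to it. Let $R$ be the correlation matrix, and put $\mu_i=h+\sum_{j\sim i}R_{ij}$. For unit vectors $\psi_i=y_iX_i+s_i\xi$, identity (6.2) reads

$$F(\psi)-F(X)=-\tfrac12(y-\mathbf 1)^T(M\circ R)(y-\mathbf 1)-\tfrac12s^TMs,$$

where $\circ$ is the entrywise product.

At $r=1$ we have $\gamma(M)=h>0$. At $r=-1$, a nonzero row has a nonpositive diagonal entry, so $\gamma(M)<0$. Let $r_0\in(-1,1)$ be the smallest zero of $\gamma(M)$. At $r_0$, every $z\ne0$ satisfies

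$$z^T(M\circ R)z\ge|z|^TM|z|\ge0.$$

If the second inequality is an equality, then $|z|$ is a positive multiple of $t$, and the first is strict. So $M\circ R$ is positive definite.

For $r$ slightly below $r_0$, this remains true while $\gamma(M)<0$. Then $X$ maximizes the original problem. For small $\epsilon$, the choice $s=\epsilon t$ and $y_i=\sqrt{1-s_i^2}$ does strictly better.

Finally, let $\Delta<h<h_G$. As $\Gamma(h)<0$, some positive definite correlation matrix has $\gamma(M(R,h))<0$. At the all-ones matrix this eigenvalue is $h$. On the segment between them, there is a positive definite $R$ with $\gamma(M(R,h))=0$.

Let $v$ be a basis of $\mathbb R^n$ with this Gram matrix. The unit vectors $x_i=(Mv)_i/h$ span a hyperplane. By Lemma 1, every maximizer of $F_x$ has the same projection onto the hyperplane as $v$. Some $v_i$ has a projection of norm less than one, so no maximizer lies in the hyperplane.

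Identify the hyperplane isometrically with the centered functions of a uniform variable $Z$ on $n$ points. For a generic identification, every $X_i=x_i(Z)$ determines $Z$, so every $H_i$ is the whole hyperplane. Also $|X_i|\le\sqrt n$. This law has the required property. ■

Choose a new letter $*\in[-1,1]$, and modify $P_0$ in two ways.

- Under $P^{\rm sep}$, each coordinate is independently replaced by $*$ with probability $\delta$.
- Under $P^{\rm all}$, all coordinates are replaced together with probability $\delta$.

Under $P^{\rm all}$, the standardized indicator of replacement serves as $\xi$. Hence $V_h(P^{\rm all})\ge V_h^+(P_0)-o(1)$ as $\delta\to0$.

Under $P^{\rm sep}$, condition each transformation on its unmodified variable. This preserves the edge terms, does not increase norms, and changes the other terms by $o(1)$. Since $F$ is affine in each argument, its maximum over unit balls equals its maximum over unit spheres. Hence $V_h(P^{\rm sep})\le V_h(P_0)+o(1)$.

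For small $\delta$, we conclude that

$$V_h(P^{\rm all})-V_h(P^{\rm sep})\ge c,\qquad d_{\rm TV}(P^{\rm all},P^{\rm sep})\le(n+1)\delta. \tag{6.7}$$

The two laws have the same marginals, so the segment between them lies in $\mathcal P^\delta\cap\mathcal P_{n+1}$. Divide it into $\lceil(n+1)\delta/\tau\rceil$ equal steps. Some step changes $V_h$ by at least $c\min\{1,\tau/\delta\}$. Taking $\delta\le\tau$ gives the bound for $\mathcal P_{n+1}$.

**Lower bounds in (b) and (c).** Take $M,v,x$ from Lemma 2(b). Realize the $x_i$ as centered functions of a uniform $Z$ on $n+1$ points. For a generic realization, each is injective and avoids $0$ and $\pm1$. Define a law as follows.

- With probability $1-p$, set $X_i=x_i(Z)$ for all $i$.
- With probability $p$, draw a fair sign $S$ and set $X_i=S$ for $i\ne1$. Node 1 receives the output $Y$ of a finite channel with input $S$, encoded by distinct numbers near zero.

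Put $r^2=\mathbb E(\mathbb E[S|Y]^2)$. All nodes share the space $\mathcal U$ of centered functions that depend on $Z$ in the first case and are constant in the second. For $i\ne1$, the rest of $H_i$ is spanned by the function equal to $S$ in the second case and zero otherwise. The rest of $H_1$ has maximal correlation $r$ with this function.

Thus, as the codes tend to zero, $V_h$ tends uniformly over channels to

$$W(p,r)=\max\Big\{F_x(u\oplus s)-(1-r)s_1\sum_{j\sim1}s_j+h\sum_{i\ne1}\Big(\sqrt p\,s_i-(1-\sqrt{1-p})\langle u_i,x_i\rangle\Big)\Big\}. \tag{6.8}$$

Here $u_i\in\mathcal U$, $s_i\in\mathbb R$ and $\|u_i\|^2+s_i^2=1$. We always choose the codes so small that the difference from $W$ is negligible.

**Lemma 5** *(a) If $h\ge h_G$, $p=1/4$ and $1/2\le r'\le r\le1$, then $W(p,r)-W(p,r')\ge c(r-r')$.*

*(b) If $h=h_G$, $\eta>0$ is small, $p=\eta^3$ and $1-4\eta\le r'\le r\le1$, then $W(p,r)-W(p,r')\ge c\eta(r-r')$.*

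**Proof** Choose a maximizer at $r'$ with $s\ge0$. Using it at $r$ gains $(r-r')s_1\sum_{j\sim1}s_j$, so it suffices to bound $s$ below. Optimality at node $i$ gives

$$(h+\Delta)s_i\ge h\sqrt p\,\mathbf 1\{i\ne1\}+r'\sum_{j\sim i}s_j.$$

By connectedness, $\min_is_i\ge c\max_is_i$. In case (a), the same inequality gives $\max_is_i\ge c$.

In case (b), try $s=\epsilon\sqrt\eta\,t$ and $u_i=\sqrt{1-s_i^2}\,v_i$. Since $Mt=0$, identity (6.2) gives $F_x(u\oplus s)\ge F_x(v)-C\epsilon^4\eta^2$. For $\epsilon\le1$, it follows that

$$W(p,r')\ge F_x(v)+(c\epsilon-C\epsilon^2)\eta^2-C\eta^3.$$

At the maximizer, Lemma 1 gives

$$W(p,r')\le F_x(v)+C\eta^{3/2}\max_is_i+C\eta^3.$$

Fixing a small $\epsilon$, we obtain $\max_is_i\ge c\sqrt\eta$. ■

Compare the noiseless channel with the channel that erases $S$ with probability $\beta$. The second has $r^2=1-\beta$, and the two laws are at distance $p\beta$. For (c), take $p=1/4$ and $\beta=\tau$. For (b), take $\eta=\tau^{1/4}$, $p=\eta^3$ and $\beta=\eta$. For small $\tau$, Lemma 5 gives differences of at least $c\tau$ and $c\sqrt\tau$. Monotonicity of $\omega$ covers the remaining $\tau$. ■

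### 6.5 Proof of Theorem 4

**Upper bound in (a).** Let $\Psi(X)$ have entries $\mathbf 1\{X_i=a\}/\sqrt{P(X_i=a)}$, and put $\Sigma=\mathbb E\Psi\Psi^T$. Its dimension $d$ and its squared length are at most $b=n/\delta$, and $\|\Sigma\|\le n$. The matrix Bernstein inequality for an empirical second moment matrix [12, Section 1.6] gives

$$\mathbb E\|\hat\Sigma-\Sigma\|\le\sqrt{\frac{2b\|\Sigma\|\log(2d)}m}+\frac{2b\log(2d)}{3m}.$$

For functions $f,f'$ of one coordinate each, including constants,

$$|\hat{\mathbb E}ff'-\mathbb Eff'|\le\|\hat\Sigma-\Sigma\|\,\|f\|\,\|f'\|.$$

When $\|\hat\Sigma-\Sigma\|$ is small, every correlation coefficient in (2.1) therefore changes by $O(\|\hat\Sigma-\Sigma\|)$. Since $V_h$ is bounded, the claim follows.

**Upper bound in (b).** On the alphabets of $P$, the class $\mathcal Q$ has a $1/m$-net in the supremum norm of logarithmic size $O(D\log m)$. Put $\tau=CD\log m/m$. Apply Bernstein's inequality to $f$ and $f^2$ at each point of the net. With probability at least $1-1/m$, every $f\in\mathcal Q$ satisfies

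$$|\hat{\mathbb E}f-\mathbb Ef|\le\sqrt{\tau\,\mathbb Ef^2}+\tau,\qquad\mathbb Ef^2\le2\hat{\mathbb E}f^2+\tau.$$

Then $P$ and $\hat P$ are $2\tau$-close to each other. For small $\tau$, the empirical variances are at least $1/4$. Apply Lemma 3 in both directions.

**Upper bound in (c).** The population maximizer $\phi$ is bounded. Standardizing it empirically gives $\mathbb E(V_h(P)-V_h(\hat P))_+\le C/\sqrt m$.

For the other direction, replace the empirical standardization of $X$ by $\bar X$, at an expected cost of $O(m^{-1/2})$. Apply (6.2) in $L^2(\hat P)$, with the population matrix $M\succeq(h-h_G)I$. Every feasible $\psi$ satisfies

$$\hat{\mathcal L}(\psi)\le\hat{\mathcal L}(\phi)+\frac1{2(h-h_G)}\sum_i\hat{\mathbb E}\big(\hat{\mathbb E}[g_i|X_i]^2\big).$$

The first term is an average of bounded independent variables with mean $V_h(P)$. Given the sampled values of $X_i$, the values of $g_i$ are independent, centered and bounded. Each observed letter thus contributes at most $C/m$ in expectation to the sum, for a total of $O(D/m)$.

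**Two-point lower bounds.** We use Le Cam's bound [13, Chapter 2]: for large $m$, two laws at squared Hellinger distance $O(1/m)$ force a risk of at least a constant times the difference of their values.

Parametrize the segment in (6.7) by the mixture weight $\sin^2\theta$. Two points on it have squared Hellinger distance at most $(n+1)\delta(\theta-\theta')^2$. Dividing $[0,\pi/2]$ into $\lceil\sqrt{m\delta}\rceil$ equal steps proves the lower bound for $\mathcal P^\delta$. Taking $\delta\le1/m$ proves the one for $\mathcal P_{n+1}$.

For $h\ge h_G$, use Lemma 5(a) with erasure probabilities $1/4$ and $1/4+m^{-1/2}$. This gives $\mathcal R_m(\mathcal P_D)\ge c/\sqrt m$, which proves (b) and (c) when $D=O(\log m)$. We may therefore assume that $D/\log m$ exceeds a large constant.

**Large alphabets.** We use explicit priors of the kind employed in [10].

**Lemma 6** *For each integer $\ell\ge1$, there are two laws for a variable $U\in[0,\ell^2]$ whose first $\ell$ moments agree, with $\mathbb EU\le C$ and $\mathbb EU^2\le C\ell$, and whose values of $\mathbb E[U/(1+U)]$ differ by at least $c$.*

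**Proof** Let $T_\ell$ be the Chebyshev polynomial, and put

$$J(y)=T_\ell(1-2y/\ell^2),\qquad Q(y)=y(1-16y)(1-32y)J(y).$$

Let the signed measure $\sigma$ give mass $1/Q'(y)$ to each root $y$ of $Q$. Partial fractions give $1/Q(z)=\int(z-y)^{-1}d\sigma(y)$. Expanding at infinity shows that $\sigma$ annihilates polynomials of degree at most $\ell$. Evaluating at $-1$ gives

$$\int\frac{d\sigma(y)}{1+y}=\frac1{561\,J(-1)}\ge\frac1{561\cosh2}.$$

The roots of $J$ are $y_j=\ell^2\sin^2(\theta_j/2)\ge j^2/4$, where $\theta_j=(2j-1)\pi/(2\ell)$. There $|J'(y_j)|=2/(\ell\sin\theta_j)\ge2/(\pi j)$, so $|\sigma(\{y_j\})|\le Cj/y_j^3$. The other three masses are bounded, since $J\ge\cos(\pi/4)$ on $[0,1/16]$. The mass at zero is one. The normalized positive and negative parts of $\sigma$ are the required laws. ■

Put $\ell=\lceil\log_2m\rceil$, $N=D-n-3$, $q=1/(100m\ell)$ and $\tau=Nq$. Then $\tau\asymp D/(m\log m)$ is small. Take $p=1/4$ in case (c), and $p=\tau^{3/4}$ in case (b).

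Draw $U_1,\dots,U_N$ independently from one of the two priors. In the construction preceding (6.8), give $(S,Y)=(+1,k)$ unconditional mass $qU_k$, and give $(-1,k)$ mass $q$. Two further letters reveal $S$ and bring the mass of each sign to $p/2$. Whenever these masses are nonnegative, they define a law $P_U$ with

$$1-r^2=\frac{4q}p\sum_{k=1}^N\frac{U_k}{1+U_k}\le\frac{4\tau}p.$$

Fix a small $\epsilon>0$. Since $N/\ell$ is large, Chebyshev's inequality shows that, with probability at least $0.9$, the averages of $U_k$ and $U_k/(1+U_k)$ are within $\epsilon$ of their means. On these events $P_U$ is well defined, and the values of $r$ under the two priors are separated by $c\tau/p$. By Lemma 5, the values of $V_h$ are separated by $c\tau$ in case (c) and by $c\sqrt\tau$ in case (b).

Let $\tilde P_U$ be the measure obtained by fixing the mass of the letter revealing $+1$ at $p/2-\tau\mathbb EU$. This mass is the same under both priors. On the events above, the normalization of $\tilde P_U$ belongs to $\mathcal P_D$ and is within $C\epsilon\tau$ of $P_U$ in total variation. By Theorem 3, half the separation survives if $\epsilon$ is small enough.

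Now observe a Poisson process of intensity $4m\tilde P_U$. With probability $1-o(1)$ it has at least $m$ points. In random order, they are independent samples from the normalized law. Only the $N$ counts with means $4mqU_k\le\ell/25$ depend on the prior. Expand their probabilities in powers of the mean. Since the first $\ell$ moments agree, the total variation distance between the two mixtures is at most

$$N\sum_{j>\ell}\frac{(2\ell/25)^j}{j!}\le N4^{-\ell}\le\frac1m.$$

An estimator with risk below one twentieth of the separation would identify each prior with probability at least $0.8-o(1)$. This is impossible for large $m$. ■

### 6.6 Proof of Proposition 1

The normalizing factor is at least $h-\Delta>0$, so the updates are continuous. An update from $\phi_i$ to $\phi_i'$ increases $F$ by at least $\frac12(h-\Delta)\|\phi_i'-\phi_i\|^2$. Since $F$ is bounded, the steps tend to zero. Every limit point is therefore a fixed point. Compactness and Theorem 2 finish the proof. ■

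### 6.7 Proof of Theorem 5

**(a)** Relax (2.1) by allowing a random tuple $\psi$, with $\psi_i\in H_i$ and with each $\|\psi_i\|^2$ equal to one on average. This is a semidefinite program in the first and second moments of its coefficients.

By Theorem 1, $h\ge h_G$, so a maximizer $\phi$ has $M\succeq0$. Averaging (6.2) shows that the relaxation has value $V_h$. Its feasible set consists of positive semidefinite matrices whose diagonal blocks have trace one. This set is bounded and has an explicit relative interior point, so the ellipsoid method applies [14].

**(b)** For some $\epsilon_0>0$, approximating the maximum cut of an $N$-vertex cubic graph to within $\epsilon_0N$ is NP-hard [15]. Treating components separately, we may assume that the graph is connected. In this proof, constants depend only on $h$ and $\Delta$.

We first build a gadget with exactly two optimal states. On $\mathbb Z_{3k}\times\{0,1\}$, join $(a,0)$ to $(a+j,1)$ for $0\le j<\Delta$. Set $x_i=\pm e_1\in\mathbb R^2$ according to the side, and put $\beta=h/\Delta\in(0,2)$. Distribute each node term of $F_x$ equally among the incident edges.

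A unit tuple parallel to $e_1$ earns at most $\max\{1,2\beta-1\}$ per edge. The tuple

$$v_i=\tfrac\beta2x_i+\sqrt{1-\beta^2/4}\;e_2$$

earns the strictly larger amount $1+\beta^2/2$.

Delete the edges from $(a,0)$ to $(a+2,1)$ for $a\in\{0,k,2k\}$, and call these three nodes $(a,0)$ the ports. The resulting graph $G_0$ is connected. For a large fixed $k$, no maximizer of $F_x$ on $G_0$ in the plane is parallel to $e_1$.

Choose a maximizer $v$ with nonnegative second coordinates. Its optimality conditions are $Mv=hx$. The second coordinates thus form a nonzero nonnegative null vector of $M$. Hence they are all positive, and $\gamma(M)=0$. By Lemma 1, the only maximizers are $v$ and its reflection in the $e_1$-axis. By symmetry, the ports of $v$ have a common second coordinate $s_*>0$. Let $F_*$ be the optimal value.

Replace each vertex $a$ of the cubic graph by a copy of $G_0$, and each edge by an edge between unused ports. The maximum degree is at most $\Delta$.

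Take fair signs $S_a$ with $\mathbb ES_aS_b=-\eta$ on the edges of the cubic graph. They exist for $\eta\le1/5$. Indeed, split the edges into five matchings, and select each with probability $\eta$ and none otherwise. Give the selected pairs opposite signs, with all other choices independent.

Take further independent fair signs $Z_a$. At a node of copy $a$, put

$$X_i=\pm Z_a+\eta^2\mathbf 1\{Z_a=1\}S_a,$$

with the sign given by its side. This variable has three values. The space $H_i$ has orthonormal basis $Z_a$, $\sqrt2\,\mathbf 1\{Z_a=1\}S_a$, and $\bar X_i=\pm Z_a+O(\eta^2)$.

Up to $O(\eta^2N)$, the objective is the sum of the gadget objectives and one term per connecting edge. That term is $-\eta/2$ times the product of the second coordinates at its ends.

By compactness, a gadget outside a fixed neighborhood of its two maximizers loses a fixed amount. Its connecting edges can recover only $O(\eta)$. Therefore, uniformly over cubic graphs as $\eta\to0$,

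$$V_h=NF_*+\frac{\eta s_*^2}2\Big(2\operatorname{maxcut}-\frac{3N}2\Big)+o(\eta)N.$$

Fix a sufficiently small rational $\eta$. Since $n=6kN$, an estimate of $V_h$ to within $\epsilon n$, for small enough $\epsilon$, determines the maximum cut to within $\epsilon_0N$. ■
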